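# False wiring diagrams in algebraic network reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic method of Harrington, Stillman and Veliz-Cuba lists the minimal wiring diagrams that fit continuous data from a monotone dynamical system. We ask how large the smallest false diagram on this list is. Under a mild regularity assumption, we answer this asymptotically for every number of uniform samples. For a node with $k$ inputs among $n$ variables, the true diagram becomes the smallest one after $k^2\log n/\log\log n$ observations. It becomes the only one after order $\sqrt{n2^n}$ observations, with a Gumbel limit law. In between, the size of the smallest false diagram has a phase transition at $(\log n)^{1.629\ldots}$ observations.

## 1. Introduction

Regulatory networks are often modeled by iterating a map $f:[0,1]^n\to[0,1]^n$ whose coordinate functions increase or decrease in each variable. The wiring diagram of $f$ records these dependencies and their signs. For finite state spaces, the minimal diagrams that fit a data set can be read from the minimal primes of an ideal [11, 12], and input sets that force a unique diagram have been studied in [5, 13].

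Harrington, Stillman and Veliz-Cuba [8] extended this method to continuous data. They proved that, under uniform sampling, the true diagram is eventually the only minimal one. Their theorem gives no rate. Until that time the method also returns false diagrams, and any rule that prefers simple explanations depends on how simple these can be. This leads to our question: *after $N$ observations, how many variables does the smallest false wiring diagram have?*

We fix a node with $k$ inputs, let $n\to\infty$, and write $L=\log n$. The main regimes are as follows, where $M(\sigma)=\sqrt\pi\,\Gamma(\sigma+1)/\Gamma(\sigma+\frac12)$ and $\theta$ is a constant defined in Section 2.

| Observations | Size of the smallest false diagram |
|---|---|
| $N\sim tL/\log L$, $t$ not a perfect square | $\lceil\sqrt t\,\rceil$ |
| $N\sim L^a$, $a>1$ | $\sim\log L\cdot\min_{\sigma\ge1}\dfrac{1+2\sigma(a-1)}{\log M(\sigma)}$ |
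| $L^{1/(2-2\log2)}\le N\le2^{n/2}$ | $\sim\log_2(N^2/L)$ |
| $N\sim\sqrt{n2^n\log 2/\theta}$ | the last false diagram disappears |

Our theorems also cover the ranges between these rows.

The closest statistical work is by Gamarnik and Gaudio [7], who recover a bounded number of inputs of a monotone function from $\omega(\log n)$ noisy samples. The problem is also related to the probability that $N$ random points of $[0,1]^d$ form an antichain. For fixed $d$ this probability has been studied through linear extensions [4], and Elvey Price and Park [6] recently found its logarithm up to $o(N)$. For growing $d$, comparable pairs first appear at $d\approx2\log_2N$ [3, 9], and the fluctuations of the number of non-Pareto points are known [2]. We need the large deviation rate in growing dimension, which to our knowledge is new (Corollary 4.5). We must also treat many dependent choices of $d$ coordinates at once.

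Section 2 fixes notation. Section 3 finds the time at which the minimal diagram becomes unique. Sections 4 and 5 treat large and small data sets. Section 6 applies the results to the selection of diagrams, and Section 7 concludes.

## 2. Preliminaries

A *(local) wiring diagram* is a set $w$ of pairs $(x_i,s)$, with $s=\pm1$, in which no variable occurs twice. Fix $k\ge1$ and a continuous function $g:[0,1]^k\to[0,1]$ that is nondecreasing in each variable and depends on all of them. Define $h$ on $[0,1]^n$ by $h(x)=g(x_1,\dots,x_k)$. Its diagram is
$$\mathrm w(h)=\{(x_1,1),\dots,(x_k,1)\}.$$
Other signs reduce to this case by reflecting coordinates. We call $x_1,\dots,x_k$ *relevant* and the other variables *irrelevant*.

The data $D$ consist of independent uniform points $p^1,\dots,p^N\in[0,1]^n$ and the values of $h$ at these points. A diagram $w$ is *consistent* if some continuous monotone function with diagram contained in $w$ fits $D$.

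**Definition 2.1.** A pair $(p,p')$ *refutes* $w$ if $h(p)<h(p')$ and $s(p'_i-p_i)\le0$ for all $(x_i,s)\in w$.

Let $\mathcal I_D$ be the ideal generated by the products $\prod_{p_i\ne p_i'}(x_i-\operatorname{sgn}(p'_i-p_i))$ over data points with $h(p)<h(p')$. Let $\mathcal I_w=\langle x_i-s:(x_i,s)\in w\rangle$. By [8, Theorem 2.11 and Propositions 3.4 and 3.5], the following hold.

- A diagram $w$ is consistent if and only if no pair of data points refutes it, and if and only if $\mathcal I_D\subseteq\mathcal I_w$.
- The minimal consistent diagrams correspond to the minimal primes of $\mathcal I_D$.

**Definition 2.2.** A diagram is *false* if it is consistent and does not contain $\mathrm w(h)$. We denote by $\kappa_N$ the least size of a false diagram, with $\kappa_N=\infty$ if there is none.

Thus $\kappa_N$ is the least height of a minimal prime of $\mathcal I_D$ other than $\mathcal I_{\mathrm w(h)}$. It is nondecreasing in $N$. A false diagram stays false when irrelevant variables are added to it.

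**Definition 2.3.** Let $p,p'$ be independent and uniform in $[0,1]^k$. For nonempty $S\subseteq\{1,\dots,k\}$, let $\theta_S$ be the probability that $g(p)<g(p')$, given that $p_i<p_i'$ exactly for $i\in S$. Put $\theta=\min_S\theta_S$, and let $r$ be the number of sets attaining the minimum.

We have $\theta>0$. Indeed, for $i\in S$ there are two points that differ only in coordinate $i$ and have different values of $g$. By continuity we may perturb the other coordinates in any prescribed directions.

Logarithms are natural unless marked. For vectors, $x<y$ means strict inequality in every coordinate. We write *whp* for "with probability tending to 1 as $n\to\infty$". Constants may depend on $g$ and on fixed small parameters.

**Lemma 2.4.** *Let $N\ge3$. For each pair $\{a,b\}$ of indices, let $A_{ab}$ be an event determined by $p^a$, $p^b$ and an independent uniform variable attached to the pair, by one symmetric rule. Put $q=\Pr(A_{12})>0$ and $q'=\Pr(A_{12}\cap A_{13})$. Let $\Pi$ be the probability that none of the events occurs.*

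*(a) $\Pi\le\exp\left(-\frac1{64}\min\{N^2q,\ Nq^2/q'\}\right)$.*

*(b) If $Nq\le1/8$, then $\log\Pi=-\binom N2q+O(N^3q')$.*

*Proof.* Joining pairs that share an index gives a dependency graph. Let $\mu$ be the sum of the probabilities of the events. Let $\Delta$ be the sum of the joint probabilities over the edges, and $\delta$ the largest total probability of the neighbors of one event. Janson's forms of Suen's inequality [10, Theorems 2 and 3] state that
$$\Pi\le e^{-\mu+\Delta e^{2\delta}},\qquad \Pi\le e^{-\min\{\mu^2/(8\Delta),\ \mu/(6\delta),\ \mu/2\}}.$$
Here $\mu=\binom N2q$, $\Delta\le N^3q'/2$ and $\delta\le2Nq$. Also $q^2\le q'$ by Jensen's inequality. This gives (a) and the upper bound in (b).

For the lower bound put $y=q(1+8Nq)$, so that $q\le y(1-y)^{2N}$. The Lovász local lemma [1, Lemma 5.1.1] gives $\Pi\ge(1-y)^{\binom N2}=\exp(-\mu-O(N^3q^2))$. ∎

## 3. Time to a unique wiring diagram

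**Theorem 3.1.** *Let $T$ be the least $N$ with $\kappa_N=\infty$. Almost surely, $T$ is also the least $N$ with $\mathcal I_D=\mathcal I_{\mathrm w(h)}$. For every real $x$,*
$$\Pr\left(\frac{\theta T^2}{2^n}\le(n-k)\log2+\log r+x\right)\longrightarrow\exp(-e^{-x}).$$

*Proof.* Call a diagram *full* if it involves all $n$ variables, and identify it with its sign vector $s$. Put $S(s)=\{i\le k:s_i=-1\}$. Every false diagram extends to a full false diagram. So $\kappa_N=\infty$ exactly when every $s$ with $S(s)\ne\emptyset$ is refuted.

Almost surely there are no ties in any coordinate. A pair that refutes $s$ then contributes the generator $\prod_i(x_i+s_i)$. For $j\le k$, a signed sum of these products over all $s$ with $s_j=-1$ equals $2^{n-1}(x_j-1)$, as in the proof of [8, Theorem 3.6]. Hence $\kappa_N=\infty$ implies $\mathcal I_D=\mathcal I_{\mathrm w(h)}$. The converse is immediate.

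Let $N$ be the largest integer with $\theta N^2/2^n\le(n-k)\log2+\log r+x$. An unordered pair of data points refutes at most one full diagram, and it refutes $s$ with probability $2\theta_{S(s)}2^{-n}$.

Fix $j$, take distinct full diagrams $s^1,\dots,s^j$ not containing $\mathrm w(h)$, and let $A_{ab}$ be the event that $\{p^a,p^b\}$ refutes one of them. Given $p^1$, the event $A_{12}$ forces $p^2$ into one of $2j$ orthants with apex $p^1$. The volume of each orthant within the cube has mean square $3^{-n}$, so $q'\le4j^23^{-n}$. Since $N^33^{-n}=O(n^{3/2}(8/9)^{n/2})$, Lemma 2.4(b) gives, uniformly,
$$\Pr(s^1,\dots,s^j\text{ are consistent})=(1+o(1))\prod_{i=1}^j\exp\left(-\theta_{S(s^i)}N^22^{-n}\right).$$

If $\theta_{S(s)}>\theta$, the corresponding factor is $o(2^{-n})$, so whp all such $s$ are refuted. There remain $r2^{n-k}$ diagrams, each with factor $(1+o(1))e^{-x}/(r2^{n-k})$. The number of these that are consistent has $j$th factorial moment tending to $e^{-jx}$. It is therefore asymptotically Poisson with mean $e^{-x}$, and the theorem follows. ∎

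**Example 3.2.** For $h=x_1$ we have $\theta=r=1$, and for $n=100$ the limit law is centered near $T=9\times10^{15}$. For $h=(x_1+x_2)/2$ we have $\theta=\frac12$ and $r=2$.

**Remark 3.3.** Any data set without ties needs $\binom N2\ge2^n-2^{n-k}$, because each pair refutes at most one full diagram. So no such design improves on uniform sampling by more than a factor $O(\sqrt n)$.

## 4. False wiring diagrams for large data sets

A pair of points is comparable in $d$ given coordinates with probability about $2^{-d}$. If the pairs were independent, false diagrams of size $d$ would appear when $N^22^{-d}$ is about $dL$, which suggests $\kappa_N\sim\log_2(N^2/L)$. This can fail, because the refuting pairs may all involve a few exceptional points. We identify these points using beta distributions.

For real $\sigma\ge1$ put $\ell(\sigma)=\log M(\sigma)$. If $\Psi$ is the digamma function, then $\ell'(\sigma)=\Psi(\sigma+1)-\Psi(\sigma+\frac12)$. Standard properties of $\Gamma$ give
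$$\ell(1)=\log2,\quad \ell'(1)=2\log2-1,\quad 0<\ell'(\sigma)\le1/\sigma,\quad \ell''<0,$$
and $\ell(\sigma)\sim\frac12\log\sigma$ as $\sigma\to\infty$. By concavity, $\ell(\sigma)\le\sigma\log2$.

**Lemma 4.1.** *Let $\rho:[0,1]\to[0,2]$ be twice the quantile function of the $\mathrm{Beta}(\sigma,\sigma)$ distribution. Then*
$$K(x,y)=M(\sigma)\big(\rho(1-x)\rho(y)\big)^{1-\sigma}\,\mathbf 1_{x<y}$$
*is a probability density on $[0,1]^2$ with marginals $\rho(1-x)$ and $\rho(y)$. Moreover,*
$$\int\rho\log\rho=\frac{\ell'(\sigma)}2,\qquad\int\rho^2=1+\frac1{2\sigma+1}.$$

*Proof.* Put $u=\rho(x)/2$, $v=\rho(y)/2$ and $B=\Gamma(\sigma)^2/\Gamma(2\sigma)$. Then $\rho(1-x)=2(1-u)$ and $dx=(u(1-u))^{\sigma-1}du/B$. The duplication formula gives $M(\sigma)=2\sigma4^{\sigma-1}B$. Hence
$$\int K(x,y)\,dx=\frac{M(\sigma)}{4^{\sigma-1}B}\,v^{1-\sigma}\int_0^vu^{\sigma-1}du=2v=\rho(y).$$
The other marginal follows by symmetry, and $\int\rho=1$. Beta integrals give the value of $\int\rho^2$, and also $\int\rho\log\rho=\log2+\Psi(\sigma+1)-\Psi(2\sigma+1)$. By duplication, the last expression is $\ell'(\sigma)/2$. ∎

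Write $\rho_d$ and $K_d$ for the $d$-fold products of $\rho$ and $K$, and put $\bar\rho_d(x)=\prod_i\rho(1-x_i)$. For $x<y$ in $[0,1]^d$,
$$K_d(x,y)=M(\sigma)^d\big(\bar\rho_d(x)\rho_d(y)\big)^{1-\sigma}.\tag{4.1}$$
The next two lemmas use this identity in opposite directions.

**Lemma 4.2.** *Let $v$ consist of $d$ irrelevant variables with sign $1$, and put*
$$Y=\big(N^{2\sigma}M(\sigma)^{-d}\big)^{1/(2\sigma-1)}.$$
*There is a set $V$ of data points, determined by these $d$ coordinates, that meets every pair refuting $v$ and satisfies $\mathbb E|V|\le3Y$.*

*Call another irrelevant variable* low *if it takes its $|V|$ smallest values on $V$, in nondecreasing order of $h$. Call it* high *if it takes its $|V|$ largest values on $V$. Given the relevant coordinates and those in $v$, each property has probability at least $N^{-|V|}$. Adding a low and a high variable to $v$, with sign $1$, gives a false diagram.*

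*Proof.* Project the data to the $d$ coordinates and put $\tau=N/Y$. Place in $V$ every point at which $\rho_d$ or $\bar\rho_d$ exceeds $\tau$. By Markov's inequality, the expected number of these is at most $2N/\tau=2Y$.

If $x<y$ are among the remaining points, then $K_d(x,y)\ge M(\sigma)^d\tau^{2-2\sigma}$ by (4.1). Since $\int K_d=1$, the expected number of such pairs is at most $N^2M(\sigma)^{-d}\tau^{2\sigma-2}=Y$. Add one point of each such pair to $V$. Every pair refuting $v$ is comparable in the $d$ coordinates, so it meets $V$.

The values of another irrelevant variable are in uniformly random order, which gives the probability bound. Finally, let $(p,p')$ refute $v$. If $p\in V$, the low variable increases from $p$ to $p'$. Otherwise $p'\in V$, and the high variable increases. So the enlarged diagram is not refuted. ∎

**Lemma 4.3.** *Let $0<\tau_0\le\tau_1$ satisfy $\int_{\{\tau_0\le\rho_d\le\tau_1\}}\rho_d\ge\frac34$. If $w\not\supseteq\mathrm w(h)$ has exactly $d$ irrelevant variables, then*
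$$\Pr(w\text{ is consistent})\le\exp\left(-c\min\{N^2M(\sigma)^{-d}\tau_0^{2\sigma-2},\ N/\tau_1\}\right),$$
*where $c>0$ depends only on $g$.*

*Proof.* Let $u$ be the relevant part of $w$. It extends to a diagram on all relevant variables with at least one negative sign. So an ordered pair refutes $u$ with probability at least $\theta_0=2^{-k}\theta$.

Let $X^a\in[0,1]^d$ list the irrelevant coordinates of $p^a$ that occur in $w$, reflecting those with sign $1$. If $(p^a,p^b)$ refutes $u$ and $X^a<X^b$, then it refutes $w$.

Let $E$ be the set of pairs $x<y$ with $\bar\rho_d(x),\rho_d(y)\in[\tau_0,\tau_1]$, and put $\lambda=M(\sigma)^{-d}\tau_0^{2\sigma-2}$. Lemma 4.1 gives $\int_EK_d\ge\frac12$, and (4.1) gives $\lambda K_d\le1$ on $E$. If $(p^a,p^b)$ refutes $u$ and $(X^a,X^b)\in E$, mark $(a,b)$ with probability $\lambda K_d(X^a,X^b)$, using the uniform variable attached to the pair.

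Let $A_{ab}$ be the event that $(a,b)$ or $(b,a)$ is marked. Then $q\ge\theta_0\lambda$. The marginals of $K_d$ show that $\Pr(A_{13}\mid p^1)\le2\lambda\tau_1$, so $q'\le2\lambda\tau_1q$. A marked pair refutes $w$, and Lemma 2.4(a) completes the proof. ∎

For $\alpha>0$ define
$$\psi(\alpha)=\min_{\sigma\ge1}\frac{2\sigma\alpha-\ell(\sigma)}{2\sigma-1}.$$
The derivative of this quotient has the sign of $A(\sigma)-\alpha$, where $A(\sigma)=\ell(\sigma)-(\sigma-\frac12)\ell'(\sigma)$. The function $A$ increases strictly from $A(1)=\frac12$ to infinity. So the minimum is attained at $\sigma=1$ if $\alpha\le\frac12$, and at the solution of $A(\sigma)=\alpha$ otherwise.

**Proposition 4.4.** *Suppose that $d\to\infty$ and $(\log N)/d\to\alpha>0$. Uniformly over diagrams $w\not\supseteq\mathrm w(h)$ with exactly $d$ irrelevant variables,*
$$\Pr(w\text{ is consistent})\le\exp\left(-e^{(\psi(\alpha)-o(1))d}\right).$$

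*Proof.* Take the minimizing $\sigma$ and fix $\xi>0$. Under the density $\rho_d$, the variable $\log\rho_d$ is a sum of $d$ independent terms with mean $\ell'(\sigma)/2$. By the law of large numbers, Lemma 4.3 applies for large $d$ with
$$\tau_0=e^{d(\ell'(\sigma)/2-\xi)},\qquad\tau_1=e^{d(\ell'(\sigma)/2+\xi)}.$$
Up to $O(\xi)$, the two terms in its minimum have exponential rates
$$2\alpha-\ell(\sigma)+(\sigma-1)\ell'(\sigma)\qquad\text{and}\qquad\alpha-\ell'(\sigma)/2.$$
If $A(\sigma)=\alpha$, both equal $\psi(\alpha)$. If $\sigma=1$ and $\alpha\le\frac12$, the first equals $\psi(\alpha)$ and the second is at least as large. Now let $\xi\to0$. ∎

**Corollary 4.5.** *Let $Q$ be the probability that $N$ uniform points of $[0,1]^d$ form an antichain. If $d\to\infty$ and $(\log N)/d\to\alpha>\frac12\log2$, then*
$$\frac1d\log\log\frac1Q\longrightarrow\psi(\alpha).$$
*The limit equals $2\alpha-\log2$ exactly when $\alpha\le\frac12$.*

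*Proof.* Take $h=x_1$. After a reflection, $Q$ is the probability that a given diagram on $d-1$ irrelevant variables is consistent. Proposition 4.4 bounds it from above.

For the other bound, apply Lemma 4.2 to $d-3$ of the variables with the minimizing $\sigma$, so that $Y=e^{(\psi(\alpha)+o(1))d}$. With probability at least $\frac12$ we have $|V|\le6Y$. Requiring the other two variables to be low and high gives $Q\ge\frac12N^{-12Y}$. Since $\ell(\sigma)\le\sigma\log2$, we have $\psi(\alpha)>0$, and the result follows. ∎

We separate large from small data sets at
$$N_0=L\exp\big((\log\log L)^2\big).$$

**Theorem 4.6.** *Suppose that $N_0\le N\le2^{n/2}$, and put*
$$\kappa^*=\min_{\sigma\ge1}\frac{\log L+2\sigma\log(N/L)}{\log M(\sigma)}.$$
*Then $\kappa_N/\kappa^*\to1$ in probability. Moreover, $\kappa^*\le\log_2(N^2/L)$, with equality exactly when $N\ge L^{1/(2-2\log2)}$.*

*Proof.* The value at $\sigma=1$ is $\log_2(N^2/L)$. The function
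$$\sigma\mapsto\log L+2\sigma\log(N/L)-\ell(\sigma)\log_2(N^2/L)$$
is convex and vanishes at $1$. It is nonnegative on $[1,\infty)$ exactly when its derivative at $1$ is nonnegative, that is, when $(2-2\log2)\log N\ge\log L$. This proves the last assertion. Note also that $2\log(N/L)\le\kappa^*\le n$. Fix $\varepsilon\in(0,1)$.

*Upper bound.* Let $d=\lceil(1+\varepsilon)\kappa^*\rceil$. If $d>n-k-\sqrt n$, then Theorem 3.1 gives $\kappa_N\le n\le(1+o(1))d$ whp.

Otherwise apply Lemma 4.2 with the $\sigma$ that attains $\kappa^*$. We have
$$(2\sigma-1)\log Y=2\sigma\log N-d\,\ell(\sigma)\le(2\sigma-1)\log L-2\varepsilon\sigma\log(N/L).$$
Thus $Y\le L(N/L)^{-\varepsilon}$, which is $o(L/\log N)$ because $N\ge N_0$. So $N^{-|V|}=n^{-o(1)}$ whp. At least $\sqrt n$ independent irrelevant variables remain. Whp one of them is low and another is high, and then $\kappa_N\le d+2$.

*Lower bound.* Let $d=\lfloor(1-\varepsilon)\kappa^*\rfloor$. A false diagram of size at most $d$ extends to one with exactly $d$ irrelevant variables, and there are at most $3^k(2n)^d$ candidates. It suffices to show that each is consistent with probability $\exp(-\omega(dL))$. By passing to subsequences, assume that $\log L/\log N\to b\in[0,1]$.

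Suppose first that $b<1$. We may assume $\kappa^*/\log N\to\phi$, where $0<\phi<\infty$. Then $\phi\,\ell(\sigma)\le2\sigma-(2\sigma-1)b$ for every $\sigma$, and $(\log N)/d\to\alpha=1/((1-\varepsilon)\phi)$. At the $\sigma$ that attains $\psi(\alpha)$,
$$\frac{\psi(\alpha)}\alpha=\frac{2\sigma-(1-\varepsilon)\phi\,\ell(\sigma)}{2\sigma-1}>b.$$
Proposition 4.4 bounds the probability by $\exp(-N^{b'})$ for some $b'>b$. Since $dL=N^{b+o(1)}$, this suffices.

Now suppose that $b=1$, so that $s=\log L/\log(N/L)\to\infty$. Testing $\sigma=s/\log s$ gives
$$\kappa^*\le(2+o(1))\frac{\log L}{\log s}.\tag{4.2}$$
Use Lemma 4.3 with $\sigma=s$, $\tau_0=\frac18$ and $\tau_1=8e^{d/(2s)}$. Its hypothesis holds because
$$\int_{\{\rho_d<1/8\}}\rho_d\le\frac18,\qquad\int_{\{\rho_d>\tau_1\}}\rho_d\le\frac1{\tau_1}\int\rho_d^2\le\frac18.$$
By (4.2), $M(s)^d\le L^{1-\varepsilon+o(1)}$ and $\tau_1=(N/L)^{o(1)}$. Also $\tau_0^{2s-2}=L^{-o(1)}$. The minimum in Lemma 4.3 is therefore at least
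$$\min\{L^{1+\varepsilon-o(1)},\ L(N/L)^{1-o(1)}\}.$$
This is $\omega(dL)$, because $d\le\log L$ and $N\ge N_0$. ∎

By monotonicity, $\kappa_N\sim n$ whp for $2^{n/2}\le N<T$.

## 5. False wiring diagrams for small data sets

For small $N$, several irrelevant variables can cooperate so that their sum imitates the output. We study this in Gaussian coordinates, following Elvey Price and Park [6], who showed that random antichains in fixed dimension concentrate near a hyperplane in these coordinates. We also use the standard device of splitting a grid into diagonal chains. Let $\Phi$ be the standard normal distribution function.

**Definition 5.1.** We say that $g$ is *regular* if it is $C^1$ on $(0,1)^k$ and all its partial derivatives are positive almost everywhere.

Every real analytic $g$ is regular. This includes products of Hill functions.

**Proposition 5.2.** *Let $g$ be regular and $0<\varepsilon<\frac14$. Suppose that $N\to\infty$ and $1\le d\le3\log N/\log\log N$. There is an event $G$ of probability $1-o(1)$ such that, for large $N$, every $w\not\supseteq\mathrm w(h)$ of size $d$ satisfies*
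$$\Pr(G\text{ holds and }w\text{ is consistent})\le\exp\left(-\frac Nd\Big[(1-4\varepsilon)\log N-\frac d2\log(1+d)\Big]\right).$$

*Proof.* Choose finitely many closed boxes in $(0,1)^k$, whose union has volume greater than $1-\varepsilon$, and on which $c\le\partial_ig\le1/c$ for all $i$ and some $c>0$. A data point lies *over* a box if its relevant part belongs to the box. Let $G$ be the event that at least $(1-2\varepsilon)N$ data points lie over these boxes.

First, we define a map $\Xi$ into $\mathbb R^m$, with $m\le d+1$. Start with the coordinates $-s_ip_i$ for relevant $(x_i,s_i)\in w$, and $-s_i\Phi^{-1}(p_i)$ for irrelevant $(x_i,s_i)\in w$. There are two cases.

- If $w$ omits a relevant variable, append the coordinate $h(p)$.
- Otherwise $(x_j,-1)\in w$ for some $j\le k$. Replace the coordinate $p_j$ by $p_j+c^{-2}\sum_{i\le k,\,i\ne j}s_ip_i$.

If $p,p'$ lie over the same box and $\Xi(p)<\Xi(p')$, then $(p,p')$ refutes $w$. This is clear in the first case. In the second case,
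$$p'_j-p_j>c^{-2}\sum_{i\le k,\,i\ne j}|p'_i-p_i|,$$
so $p_j<p_j'$, and the derivative bounds give $h(p)<h(p')$.

On the event that $p$ lies over a given box, the law of $\Xi(p)$ has density at most a constant times the standard Gaussian density. Indeed, the coordinates from irrelevant variables are independent standard Gaussians. The remaining coordinates, at most $k$ in number, have bounded range and bounded joint density. In the first case this uses $\partial_jg\ge c$ for an omitted variable $x_j$. In the second case the change of coordinates preserves volume.

Second, we cover the possible images. Put $X=N^{1/d}$, so that $X\to\infty$ and $d\le X^3$ for large $N$. Put $\delta=X^{-(1-\varepsilon)}$ and $R=X^{\varepsilon/4}$. Tile $\mathbb R^m$ by half-open cubes of side $\delta$. A *diagonal* is an orbit of cubes under translation by $(\delta,\dots,\delta)$. If $w$ is consistent, the images of the data over one box occupy at most one cube of each diagonal.

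The cubes meeting $[-R,R]^m$ form an array of side $J\le X^{1-\varepsilon/2}$. This array meets at most $mJ^{m-1}\le(d+1)N^{1-\varepsilon/2}$ diagonals. So there are $e^{o(N)}$ ways to choose at most one of its cubes from each diagonal.

The union of the chosen cubes is disjoint from its translates by nonzero multiples of $(\delta,\dots,\delta)$. It therefore meets every line parallel to $(1,\dots,1)$ in length at most $\delta\sqrt m$, and has Gaussian measure at most $\delta\sqrt m$. The complement of $[-R,R]^m$ has Gaussian measure at most $me^{-R^2/2}\le\delta$ for large $N$.

Third, we take a union bound. If $G$ holds and $w$ is consistent, then at least $(1-2\varepsilon)N$ data points lie in one of $e^{o(N)}$ fixed sets, each of probability at most $C\delta\sqrt{1+d}$. This has probability at most
$$e^{o(N)}\,2^N\big(C\delta\sqrt{1+d}\big)^{(1-2\varepsilon)N}.$$
Since $\log X\to\infty$, the stated bound follows. ∎

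**Proposition 5.3.** *Let $0<\varepsilon<\frac14$. Suppose that $N=L^{1+o(1)}$, $1\le d\le\log L$ and $N=o(dL)$. Put*
$$\delta=\min\{1,\ \tfrac12\sqrt d\,N^{-(1+\varepsilon)/d}\}.$$
*If $\delta^{-N}\le n^{(1-3\varepsilon)d}$, then whp at least $\delta^Nn^{(1-2\varepsilon)d}$ consistent diagrams of size $d$ use only irrelevant variables.*

*Proof.* Condition on the relevant coordinates, and label the data so that $h(p^1)\le\dots\le h(p^N)$. After applying $\Phi^{-1}$, the irrelevant variables give independent standard Gaussian vectors in $\mathbb R^N$.

A *trial* uses $d$ disjoint pools of $\nu=\lceil n^{1-\varepsilon}\rceil$ variables. A *tuple* consists of one variable from each pool, all with sign $1$. Write $z(a)\in\mathbb R^d$ for its Gaussian coordinates at $p^a$, and put $y(a)=d^{-1/2}\sum_iz_i(a)$. Call the tuple *aligned* if
$$a/N\le y(a)\le a/N+\delta\qquad(1\le a\le N).$$
The $y(a)$ are independent standard Gaussians. So alignment has probability $\beta=\delta^Ne^{-O(N)}=\delta^Nn^{-o(d)}$.

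First, we bound the second moment of the number $Z$ of aligned tuples in a trial. If two tuples share $j$ variables, their values $y(a)$ have correlation $j/d$. For $j\le(1-\varepsilon)d$, the bivariate Gaussian density on $[0,2]^2$ is at most $e^{Cj/d}$ times the product of its marginals. Both tuples are then aligned with probability at most $\beta^2e^{CNj/d}$, and $e^{CN/d}=n^{o(1)}$. For larger $j$ we use the bound $\beta$. Therefore
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\sum_{j=0}^d\binom dj\Big(\frac{n^{o(1)}}\nu\Big)^j+\frac{2^d}{\beta\,\nu^{(1-\varepsilon)d}}\le1+o(1).$$
The last step uses $\beta^{-1}\le n^{(1-3\varepsilon+o(1))d}$ and $\nu^{(1-\varepsilon)d}\ge n^{(1-2\varepsilon)d}$.

Second, we estimate the chance that an aligned tuple is consistent. Given alignment, the vectors $z(a)$ are independent, with densities at most $C\delta^{-1}(2\pi)^{-d/2}$. If $(p^a,p^b)$ refutes the tuple, then $a<b$ and $z(b)\le z(a)$ coordinatewise. Hence
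$$0\le y(a)-y(b)\le\delta-(b-a)/N.$$
For a given $b$ this leaves at most $\delta N$ choices of $a$. For each choice, $z(b)$ must lie in a simplex with apex $z(a)$ and volume $(\delta\sqrt d)^d/d!\le(e\delta/\sqrt d)^d$.

Thus, whatever the earlier vectors are, $z(b)$ creates a refuting pair with probability at most $CN(2\delta/\sqrt d)^d\le CN^{-\varepsilon}$. An aligned tuple is consequently consistent with probability at least $(1-CN^{-\varepsilon})^N=n^{-o(1)}$.

Third, let $Z'\le Z$ count the tuples that are both aligned and consistent. Then $\mathbb EZ'\ge n^{-o(1)}\mathbb EZ$, and the Paley–Zygmund inequality gives
$$\Pr\left(Z'\ge\tfrac12\mathbb EZ'\right)\ge\frac{(\mathbb EZ')^2}{4\,\mathbb EZ^2}\ge n^{-o(1)}.$$
There is room for $n^{\varepsilon/2}$ independent trials. Whp one of them has
$$Z'\ge\tfrac12\mathbb EZ'\ge\nu^d\delta^Nn^{-o(d)}\ge\delta^Nn^{(1-2\varepsilon)d}.\qquad∎$$

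**Theorem 5.4.** *Let $g$ be regular, and suppose that $N=L^{1+o(1)}$ and $N\le N_0$. Let $d^*>0$ solve*
$$\frac LN\,d^2+\frac d2\log(1+d)=\log N.$$
*For each fixed $\eta\in(0,1)$, whp*
$$(1-\eta)d^*<\kappa_N\le\lceil(1+\eta)d^*\rceil.$$

*Proof.* Write $F(d)$ for the left side of the equation. The ratio $F(d)/d$ is increasing, and $d^*\le(2+o(1))\log N/\log\log N$.

*Lower bound.* Let $d=\lfloor(1-\eta)d^*\rfloor$. The empty diagram is refuted whp, so assume $d\ge1$. Then $F(d)\le(1-\eta)\log N$. With $\varepsilon=\eta/8$, the bound in Proposition 5.2 is at most
$$\exp\big(-dL-\eta N\log N/(2d)\big).$$
Summing over at most $(2n)^d$ diagrams gives $o(1)$. Smaller false diagrams extend to size $d$, so $\kappa_N>d$ whp.

*Upper bound.* Put $N_1=L\log L/(\log\log L)^{3/2}$. Suppose first that $N\le N_1$, and let $d=\lceil(1+\eta)d^*\rceil$. One of the two terms of $F(d^*)$ is at least $\frac12\log N$. So either
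$$\frac{d^*L}N\ge\sqrt{\frac{L\log N}{2N}}\qquad\text{or}\qquad d^*\ge(1-o(1))\frac{\log L}{\log\log L}.$$
In both cases $N=o(dL)$.

Choose $\varepsilon\in(0,\frac14)$ with $1+\varepsilon<(1-3\varepsilon)(1+\eta)$, and let $\delta$ be as in Proposition 5.3. We have $F(d)\ge(1+\eta)\log N$ and $d=o(\log N)$. If $\delta<1$, then for large $n$,
$$d\log\frac1\delta\le(1+\varepsilon+o(1))\log N-\frac d2\log(1+d)\le(1-3\varepsilon)\frac LNd^2.$$
Thus $\delta^{-N}\le n^{(1-3\varepsilon)d}$, which also holds if $\delta=1$. Proposition 5.3 gives $\kappa_N\le d$ whp.

If $N_1\le N\le N_0$, the first term of $F(d^*)$ is $o(\log N)$, so $d^*\sim2\log L/\log\log L$. Monotonicity, Theorem 4.6 and (4.2) give, whp,
$$\kappa_N\le\kappa_{\lceil N_0\rceil}\le(2+o(1))\frac{\log L}{\log\log L}.\qquad∎$$

For still smaller $N$, monotonicity gives $\kappa_N\le1$ whp. Theorems 3.1, 4.6 and 5.4 therefore cover all sample sizes.

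## 6. Selection of wiring diagrams

The simplest selection rule is to choose a smallest consistent diagram. Its threshold depends on $g$ only through the number of inputs.

**Corollary 6.1.** *Let $g$ be regular and $N\sim t\log n/\log\log n$, with $t>0$ fixed. The following hold whp.*

*(a) If $t$ is not a perfect square, then $\kappa_N=\lceil\sqrt t\,\rceil$.*

*(b) If $t>k^2$, then $\mathrm w(h)$ is the only consistent diagram of size at most $k$.*

*(c) If $t<k^2$, some consistent diagram of size $k$ has no variable in common with $\mathrm w(h)$.*

*Proof.* Here $d^*\to\sqrt t$, so (a) and (b) follow from Theorem 5.4. For (c), apply Proposition 5.3 with $d=k$ and small $\varepsilon$, noting that $\delta^{-N}=n^{(1+\varepsilon)t/k+o(1)}$. ∎

**Remark 6.2.** Suppose that the outputs are discretized into $m\ge2$ levels. A single irrelevant variable is then consistent with probability at least $m^{-N}$. So false diagrams of size one persist whp for $N\le(1-\varepsilon)\log n/\log m$. For this selection rule, keeping the data continuous saves a factor of at least order $\log\log n$.

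**Example 6.3.** Regularity cannot simply be dropped. For $g=\max\{x_1-\frac12,0\}$, about half the outputs are zero, and an irrelevant variable is consistent with conditional probability $N^{-(1/2+o(1))N}$. False diagrams of size one then persist for every $t<2$.

We can also find the limit of the scores proposed in [8, Section 5]. Let $m_j$ count the consistent diagrams of size $j$, and let $m_j(i)$ count those containing $(x_i,1)$. Let $j_0$ be the least $j$ with $m_j>0$. For a parameter $\gamma$, the score of $(x_i,1)$ is
$$S^+(i)=\frac{\sum_{j=j_0}^nj^{-\gamma}\,m_j(i)/m_j}{\sum_{j=j_0}^nj^{-\gamma}}.$$

**Theorem 6.4.** *Let $g$ be regular and $\gamma>1$. Let $N\sim t\log n/\log\log n$, where $t>0$ is not an integer. For every $i\le k$,*
$$S^+(i)\longrightarrow\frac{\sum_{k\le j<t/k}j^{-\gamma}}{\sum_{j\ge k}j^{-\gamma}}\qquad\text{in probability.}$$

*Proof.* By Corollary 6.1, $j_0=\min\{k,\lceil\sqrt t\,\rceil\}$ whp. Fix $j$ at least this large. There are $n^{j-k+o(1)}$ diagrams of size $j$ containing $\mathrm w(h)$ if $j\ge k$, and none otherwise.

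By Proposition 5.2 and Markov's inequality, whp there are at most $n^{j-t/j+o(1)}$ false diagrams of size $j$. For the same reason, at most $n^{j-1-t/j+o(1)}$ of them contain $(x_i,1)$. If $j^2>t$, Proposition 5.3 gives at least $n^{j-t/j-o(1)}$ false diagrams of size $j$.

If $jk<t$, then $j\ge k$ and the diagrams containing $\mathrm w(h)$ dominate, so $m_j(i)/m_j\to1$. If $jk>t$, then $j^2>t$ and the false diagrams without $(x_i,1)$ dominate, so $m_j(i)/m_j\to0$. When $t>k^2$ we have $j_0=k$, and when $t<k^2$ the first case never occurs. The convergence of $\sum j^{-\gamma}$ lets us pass to the limit term by term. ∎

The limiting score of a true edge is therefore zero below $t=k^2$ and positive above it. It remains less than one for every fixed $t$, even though the smallest diagram is already correct.

## 7. Conclusions

We determined the size of the smallest false wiring diagram for uniformly sampled data. Making the ideal $\mathcal I_D$ equal to the true prime takes exponentially many observations, whereas its minimal prime of least height is correct after about $k^2\log n/\log\log n$ observations. The beta distributions of Section 4 explain why false diagrams can be smaller than a count of independent pairs predicts.

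Our results are asymptotic, and they assume a fixed number of inputs and exact, independent observations. Two extensions remain open: the corresponding thresholds for data taken along trajectories, and the behavior of $\kappa_N$ when $k$ grows with $n$. It would also be useful to know whether, just above the threshold of Corollary 6.1, the smallest diagram can be found much faster than by searching all sets of $k$ variables.
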